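# Doubly Stochastic Gradients Sample the Gaussian Process Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

The noise that random features add to a kernel machine is usually treated as an error to be bounded. What is the law of that error? We show that for the doubly stochastic gradient method of Dai et al., run with a suitable constant step size, it is approximately the Bayesian one. Suppose each stored coefficient is randomly rounded to one bit. For kernel logistic regression on $n$ examples with step size $2/n$, the joint law of $n$ new labels generated from a single iterate is then within total variation $\tilde O(n^{-1/2})$ of the exact Gaussian process posterior predictive. This holds for every bounded feature map and every dataset, with no dependence on the input dimension or the spectrum. The error still vanishes for almost $n^{4/3}$ new labels, and this exponent is sharp. We also treat the original update for sign-valued features. For least squares, its limiting covariance reproduces Wahba's Bayesian confidence intervals, including her estimate of the noise variance.

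## 1 Introduction

Random features [2] are usually regarded as a price paid for scalability. They replace the kernel by a noisy estimate, and the analysis must show that the noise does little harm. The doubly stochastic gradient method of Dai et al. [1] is a typical case. It draws one training point and one fresh feature at each step, its iterates leave the reproducing kernel Hilbert space (RKHS), and its analyses [1, 3] bound the resulting error. But draws from a Gaussian process (GP) also lie outside the RKHS. Could the iterates be such draws?

One approach to uncertainty in kernel machines is to solve additional optimization problems. Dai et al. obtain the GP regression variance by learning an operator, which takes $O(t^2)$ memory after $t$ steps, or by running one regression per test point. Pathwise conditioning [4, 5] draws a prior function from random features and corrects it by a linear solve or by stochastic gradient descent (SGD). These constructions rely on a Gaussian likelihood.

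A second approach reads constant-step SGD as a sampler [6, 7]. Its theory describes a Gaussian large-sample limit in fixed dimension. Matching the posterior covariance generally takes a preconditioner or added Gaussian noise.

A third approach discretizes a Langevin diffusion, either with stochastic gradients [8, 9] or in function space [10, 11]. Non-Gaussian increments have been analyzed [12], and increments with gradient-biased signs appear in [13, 14]. Our setting is a difficult one for such analyses. The dimension is at least $n$, the condition number can be of order $n$, and the time step is forced to be of order $n^{-2}$. The standard discretization bound [15] is then vacuous, even with exact gradients and Gaussian noise.

We show that the doubly stochastic method is already a posterior sampler, and we determine how far its accuracy extends. Two observations drive the result:

1. The second moment of a random feature is the kernel itself. This is exactly the noise covariance required by the Langevin diffusion for a GP posterior.
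2. The likelihood acts on one coordinate at a time. As a result, higher derivatives of the diffusion semigroup have polylogarithmic Hilbert–Schmidt norms, whatever the kernel matrix.

The resulting samplers have the following properties.

**Simplicity.** They differ from the method of [1] only by a random rounding of the new coefficient. They use no matrix operations, additive Gaussian noise or acceptance step.

**Exact target.** The comparison is with the posterior for the full kernel, which need not be close to Gaussian.

**Sharp guarantees.** With $m$ training and test points in total, the one-bit sampler has joint predictive error $\tilde O(m^{3/2}/n^2)$. For $m\gg n^{4/3}$ the error can tend to one.

**Automatic calibration.** For least squares, the step size $2/(n+2\nu)$ is stable on every dataset and sets the noise level from the residuals.

Sections 2–4 describe the setting and the algorithm. Section 5 states the guarantees, and the appendix contains the proofs.

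## 2 Random Features and Gaussian Process Posteriors

Let $k(x,x')=\mathbb E_\omega[\phi_\omega(x)\phi_\omega(x')]$, with RKHS $\mathcal H$. Fix data $(x_i,y_i)_{i\le n}$ with $n\ge2$, and a loss $l(u,y)$ that is convex in $u$. Primes denote derivatives in $u$. The kernel machine is
$$f_*=\arg\min_{f\in\mathcal H}\ \frac1n\sum_{i\le n}l(f(x_i),y_i)+\frac\nu2\|f\|_{\mathcal H}^2 .$$

Fix test inputs $x_{n+1},\dots,x_m$, which the algorithm does not see. Repetitions are allowed. We identify a function with its vector of values at $x_1,\dots,x_m$, and write $K$ for the $m\times m$ kernel matrix. The GP posterior is
$$\pi(df)\propto e^{-\Phi(f)}\,\mathcal N(0,K)(df),\qquad \Phi(f)=\sum_{i\le n}l(f(x_i),y_i).$$
Its mode is $f_*$ with $\nu=1/n$. It is invariant for the preconditioned Langevin diffusion [10]
$$dF_s=b(F_s)\,ds+\sqrt2\,K^{1/2}dW_s,\qquad b(f)=-f-K\nabla\Phi(f).\tag{1}$$

Let $p(y\mid u)$ be a model for new labels. The *predictive law* of a random function $f$ is obtained by drawing $f$ once and then drawing $y_i\sim p(\cdot\mid f(x_i))$ independently for $n<i\le m$. We write $\mathbb P_{\rm Bayes}$ for the predictive law of $f\sim\pi$.

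## 3 Covariance of Doubly Stochastic Gradients

Let $i$ be uniform on $\{1,\dots,n\}$, and put $l'_i=l'(f(x_i),y_i)$.

**Ordinary gradient.** The stochastic gradient $l'_i\,k(x_i,\cdot)$ vanishes at inputs uncorrelated with the data. SGD therefore has no variance there, although the posterior has the full prior variance.

**Doubly stochastic gradient.** The gradient of [1] is $\zeta=l'_i\,\phi_\omega(x_i)\phi_\omega(\cdot)$. If the features take values $\pm1$, as $\operatorname{sgn}(\omega^\top x)$ does, then
$$\mathbb E[\zeta(u)\zeta(v)]=\Big(\frac1n\sum_{i\le n} l_i'^2\Big)\,k(u,v).\tag{2}$$
This identity can fail for other features. For $\phi=\sqrt2\cos(\omega^\top x+\text{uniform phase})$,
$$\mathbb E[\phi(x)^2\phi(u)\phi(v)]=k(u-v)+\tfrac12k(u+v-2x).$$

**Rounded gradients.** For $a\in[-1,1]$, let $[a]$ be a fresh random sign with mean $a$. When $|\phi|\le1$, we use one of two unbiased gradients:
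$$\text{plain: }\ \zeta=l'_i\,[\phi_\omega(x_i)]\,\phi_\omega,\qquad\quad \text{one-bit: }\ \zeta=M\,[\,l'_i\,\phi_\omega(x_i)/M\,]\,\phi_\omega .$$
The plain gradient always satisfies (2), and it coincides with the original one for sign-valued features. The one-bit gradient requires $|l'|\le M$ and has second moment $M^2K$.

Consider the update $f\leftarrow(1-\gamma\nu)f-\gamma\zeta$ with $\nu=1/n$, and set $h=\gamma/n$. The mean increment is $h\,b(f)$. The second moment $\gamma^2M^2K$ of $\gamma\zeta$ equals the value $2hK$ required by (1) exactly when
$$\gamma=\frac{2}{nM^2},\qquad h=\frac2{n^2M^2}.\tag{3}$$
Thus the data determine the time step, and it cannot be sent to zero. We must show that this particular value is small enough.

## 4 Doubly Stochastic Posterior Samplers

As in [1], features are regenerated from seeds and treated as independent. We start from $f_0=0$.

> **Algorithm 1: Sample$(\gamma,\nu,t)$**
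> 1. Draw $\tau$ uniformly from $\{t,\dots,2t-1\}$.
> 2. For $j=0,\dots,\tau-1$:
>    - Draw $i$ uniformly from $\{1,\dots,n\}$, and generate $\omega_j$ from seed $j$.
>    - Compute $l'_i=l'(f_j(x_i),y_i)$ using Algorithm 2.
>    - Store $\alpha_j=-\gamma\, l'_i\,[\phi_{\omega_j}(x_i)]$ (plain rule) or $\alpha_j=-\gamma M[\,l'_i\,\phi_{\omega_j}(x_i)/M\,]$ (one-bit rule).
> 3. Return $f_\tau$.

> **Algorithm 2: Evaluate$(j,x)$**
>
> Regenerate the features and return $f_j(x)=\sum_{a<j}(1-\gamma\nu)^{j-1-a}\,\alpha_a\,\phi_{\omega_a}(x)$.

**GP classification.** For $l(u,y)=\log(1+e^{-yu})$, use the one-bit rule with $M=1$ and $\gamma=2/n$.

**Robust GP regression.** For $l(u,y)=\log\cosh(u-y)$, the same parameters apply.

**GP regression.** For $l(u,y)=(u-y)^2/(2\sigma^2)$, use the plain rule with $M^2$ equal to the mean of $l_i'^2$ at $f_*$. Theorem 5 gives a version that does not need $f_*$.

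## 5 Theoretical Guarantees

We make the following assumptions, with a constant $L\ge1$.

**A.** $|\phi_\omega(x)|\le1$. Any other uniform bound can be absorbed by rescaling $f$.

**B.** Each $l(\cdot,y_i)$ is nonnegative and $C^8$, with $0\le l''\le L$ and $|l^{(q)}|\le L\,l''$ for $3\le q\le8$. Also $\frac1n\sum_i l(0,y_i)\le L$.

**C.** The density $p(y\mid u)$ is positive, the map $u\mapsto p(\cdot\mid u)$ is $C^6$ into $L_1$, and $\int(\partial_u^qp)^2/p\le L$ for all $u$ and $1\le q\le6$.

**D.** The scale $M$ lies in $[1/L,L]$. For the one-bit rule, $|l'|\le M$. For the plain rule,
$$M^2=\frac1n\sum_{i\le n} l'(f_*(x_i),y_i)^2\quad\text{and}\quad\frac1n\sum_{i\le n}|l'(f_*(x_i),y_i)|^3\le L^3.$$

The three losses above satisfy the derivative conditions in B. Gaussian and logistic labels satisfy C. The inputs are arbitrary, and the model may be misspecified.

Throughout, $C$ denotes a constant depending only on $L$. We write $a\lesssim b$ for $a\le C(\log n)^c\,b$, where $c$ is absolute. In results 1–4 we take $\nu=1/n$, $\gamma$ as in (3), and $t\ge5M^2n^2\log n$. We write $\widehat{\mathbb P}$ for the predictive law of $f_\tau$.

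**Theorem 1 (One-bit rule).** *Under A–D,*
$$\mathrm{TV}(\widehat{\mathbb P},\mathbb P_{\rm Bayes})\lesssim \frac{m^{3/2}}{n^2}.$$

**Theorem 2 (Plain rule).** *Under A–D, with $d_{\rm eff}=1+\operatorname{tr}K(I+K)^{-1}$,*
$$\mathrm{TV}(\widehat{\mathbb P},\mathbb P_{\rm Bayes})\lesssim \frac{m^{3/2}}{n^2}+\frac{d_{\rm eff}\sqrt m}{n}.$$

**Theorem 3 (Sharpness).** *Let $m'=m-n$ be a power of two with $m'\le n^2/4$. There are inputs and features satisfying A for which the one-bit rule, with logistic loss, $M=1$ and $p(\cdot\mid u)=\mathcal N(u,1)$, has*
$$\mathrm{TV}(\widehat{\mathbb P},\mathbb P_{\rm Bayes})\ge1-Cn^4/m'^3 .$$

**Corollary 4 (Credible intervals).** *For the one-bit rule under A, B and D, and any $x$ with $k(x,x)\ge1/L$,*
$$\sup_{a\in\mathbb R}\big|\Pr(f_\tau(x)\le a)-\pi(f(x)\le a)\big|\lesssim n^{-1/8}.$$

**Proof sketch of Theorems 1 and 2.** We replace the steps of the algorithm by steps of (1) one at a time, as in the weak error analysis of Talay and Tubaro [17]. Each replacement error pairs a moment tensor of the feature with a derivative of the diffusion semigroup. At $m\asymp n$, bounding these derivatives one direction at a time would give a total error of order one. We bound their full Hilbert–Schmidt norms instead, which gains a factor $\sqrt m$ when we average over the feature.

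To obtain these norms we differentiate a coupling by change of measure, a technique from [18, 19]. The new ingredient is a pair of estimates on the coupling that is preserved by coordinatewise tensor products. It allows an induction on the order of the derivative that loses only logarithms. ∎

For least squares, the first two moments can be computed almost exactly. Let $X$ index the training points, put $\varrho=\nu(n+\nu)$, and define
$$\Sigma_\varrho=K-K_{\cdot X}(K_{XX}+\varrho I)^{-1}K_{X\cdot},\qquad \mathrm{df}=\operatorname{tr}K_{XX}(K_{XX}+\varrho I)^{-1}.$$
Thus $\Sigma_\varrho$ is the GP posterior covariance at noise variance $\varrho$. Let $\mathrm{RSS}=\sum_{i\le n}(f_*(x_i)-y_i)^2$.

**Theorem 5 (Least squares).** *Assume A, and let $l=\frac12(u-y)^2$ and $\nu>0$. Run the plain rule with $\gamma=2/(n+2\nu)$. Then $\mathbb Ef_j\to f_*$ and $\operatorname{Cov}(f_j)\to\Sigma$ as $j\to\infty$, where*
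$$\frac{\mathrm{RSS}-\nu\|y\|^2/4}{n-\mathrm{df}}\cdot\frac{\Sigma_\varrho}{\varrho}\ \preceq\ \Sigma\ \preceq\ \frac{\mathrm{RSS}}{n-\mathrm{df}}\cdot\frac{\Sigma_\varrho}{\varrho}.$$

**Remarks.** On the training points, $\Sigma_\varrho/\varrho$ is the hat matrix. The right side is therefore the covariance behind Wahba's intervals [16], with her noise estimate $\mathrm{RSS}/(n-\mathrm{df})$, up to the shift of the ridge from $n\nu$ to $\varrho$. When $\nu=O(1/n)$ and $\mathrm{RSS}\asymp\|y\|^2$, the two sides differ by a factor $1+O(1/n)$.

The metric in Theorem 1 detects the posterior spread. Under B, the posterior standard deviation of $f(x)$ is at least of order $\sqrt{k(x,x)/n}$, while $m'$ Gaussian labels at $x$ reveal $f(x)$ to accuracy $m'^{-1/2}$. Corollary 4 makes this precise.

## 6 Computation and Memory Trade-off

The table compares the ways of extracting uncertainty from doubly stochastic gradients.

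| Method | Likelihood | Output | Storage after $t$ steps | Test inputs needed in advance |
|---|---|---|---|---|
| Variance operator [1] | Gaussian | variances | $O(t^2)$ reals | no |
| One regression per test point [1] | Gaussian | variances | $O(t(m-n))$ reals | yes |
| Plain rule | B and D | joint sample | $t$ reals | no |
| One-bit rule | B and D | joint sample | $t$ bits | no |

One sample takes $O(n^2\log n)$ steps. If the $n$ training predictions are cached, each step costs $n$ feature evaluations and uses $O(n)$ working memory. The total is cubic up to a logarithm, so we claim no speed advantage over factorizing $K$, or over [5] for Gaussian likelihoods.

## 7 Discussion

The random feature error of a doubly stochastic kernel machine has the covariance of the prior, and the descent dynamics turn it into posterior uncertainty. For the one-bit rule this holds uniformly over kernels and datasets, up to a sharp limit of about $n^{4/3}$ joint predictions.

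We do not know whether the second term of Theorem 2 is sharp. It makes that theorem informative only when $d_{\rm eff}$ is below about $\sqrt n$. Non-smooth and non-convex losses are also open, since the proof uses both convexity and the derivative bounds in B.

# Appendix

## A Predictive Distribution

### A.1 Notation and reductions

Theorems 1 and 2 are trivial unless $n$ exceeds a constant depending on $L$, $m\le n^{4/3}$, and, for the plain rule, $d_{\rm eff}\le\sqrt n$. We assume these conditions. Then $h(1+Ln)\le\frac12$ and $hm^{3/2}\le C$. Put $t_0=\lceil4h^{-1}\log n\rceil$, so that $t\ge2t_0$.

Unmarked norms are Euclidean for vectors and Hilbert–Schmidt for tensors. Let $H$ be the range of $K$, with $\|u\|_H^2=u^\top K^+u$. Since $K_{ii}\le1$, for $u\in H$ and $v\in\mathbb R^m$ we have
$$\|u\|_\infty\le\|u\|_H,\qquad \langle u,Kv\rangle_H=u\cdot v,\qquad \|Kv\|_H\le\|v\|_1,\qquad uu^\top\preceq\|u\|_H^2K.$$
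The feature vector $\phi$ lies in $H$ almost surely, and $\mathbb E\|\phi\|_H^2=\operatorname{rank}K\le m$. Hence all iterates lie in $H$.

On $H$, the function $V=\Phi+\frac12\|\cdot\|_H^2$ is nonnegative, 1-strongly convex and $(1+Ln)$-smooth. Its gradient is $-b$, its minimizer is $f_*=-K\nabla\Phi(f_*)$, and $V(0)\le Ln$. In particular $\|f_*\|_H^2\le2Ln$. Setting $N(f)^2=m+\|b(f)\|_H^2$, strong convexity gives
$$\|f-f_*\|_H,\quad \|f\|_H,\quad \|K\nabla\Phi(f)\|_H\ \le\ CN(f).\tag{4}$$

One step of the algorithm maps $f$ to $f^+=(1-h)f+\alpha\phi$, where
$$\mathbb E[\alpha\mid f,\omega]=-h\,\nabla\Phi(f)\cdot\phi,\qquad \mathbb E[\alpha^2\mid f,\omega]=2h\,\vartheta(f).\tag{5}$$
Here $\vartheta=1$ for the one-bit rule, and $\vartheta=\|\nabla\Phi(f)\|^2/(nM^2)$ for the plain rule. We write $Q$ for this transition operator, $P_T$ for the semigroup of (1), and $\mathcal LU=b\cdot\nabla U+\langle\nabla^2U,K\rangle$ for its generator.

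Fix a function $G$ of the new labels with $|G|\le1$, and put $g(f)=\mathbb E[G\mid f]$. It suffices to bound $|\mathbb Eg(f_\tau)-\pi(g)|$ uniformly in $G$.

### A.2 Derivatives of the semigroup

**Lemma 6.** *For all $f$ and $0\le q\le6$, $\|\nabla^qg(f)\|\le C$.*

*Proof.* Let $\mathbf i$ be a $q$-tuple of test indices in which $i$ occurs $q_i$ times. Then $\partial_{\mathbf i}g=\mathbb E[G\,Y_{\mathbf i}\mid f]$, where
$$Y_{\mathbf i}=\prod_{i:\,q_i>0}\frac{\partial_u^{q_i}p}{p}\big(y_i\mid f(x_i)\big).$$
The factors are independent and centered, with second moments at most $L$. So $Y_{\mathbf i}$ and $Y_{\mathbf i'}$ are orthogonal unless they involve the same set of indices, and at most $q^q$ tuples share a set. For any tensor $S$, it follows that $\mathbb E(\sum_{\mathbf i}S_{\mathbf i}Y_{\mathbf i})^2\le(qL)^q\|S\|^2$. Cauchy–Schwarz finishes the proof. ∎

For $0\le T\le ht_0$ and a tensor $S$ of order $q$, define
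$$\lambda=T+1/m,\qquad A=(I+\lambda K)^{1/2},\qquad |S|_T=\|(A^{-1})^{\otimes q}S\|.$$
Note that $\lambda\lesssim1$ and that $|\cdot|_T$ is multiplicative over tensor products.

**Lemma 7.** *For all $f\in\mathbb R^m$, $1\le q\le6$ and tensors $S$ of order $q$,*
$$|\langle\nabla^qP_Tg(f),S\rangle|\lesssim|S|_T .$$

*Proof.* Equivalently, we show that the $q$-th derivative of $z\mapsto P_Tg(f+Az)$ at $z=0$ has Hilbert–Schmidt norm $\lesssim1$.

*Step 1: coupling.* Let $F$ solve (1) with $F_0=f$. For $0\le s\le T$, set $\Delta_s=e^{-s}A^{-1}z+u_s$, where $u_s\in H$ solves
$$\dot u_s=-\Big(1+\frac1{\lambda-s}\Big)u_s-K\big(\nabla\Phi(F_s+\Delta_s)-\nabla\Phi(F_s)\big),\qquad u_0=\lambda KA^{-1}z.\tag{6}$$
Then $\Delta_0=Az$ and $\dot\Delta=b(F+\Delta)-b(F)-u/(\lambda-s)$. Thus $F+\Delta$ solves (1) driven by $W_s-\int_0^s\theta$, where
$$\theta_s=\frac{(K^{1/2})^+u_s}{\sqrt2\,(\lambda-s)} .$$
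Girsanov's theorem gives
$$P_Tg(f+Az)=\mathbb E\big[g(F_T+\Delta_T)\,Z_T\big],\qquad dZ_s=Z_s\,\theta_s\cdot dW_s,\quad Z_0=1.\tag{7}$$

By B, on $\|z\|\le1$ the processes $u,\theta$ and their first seven $z$-derivatives are bounded by deterministic constants, which may depend on $m$. This justifies (7). It also makes $z\mapsto Z_s$ a $C^6$ map into every $L_p$ with $p<\infty$, so we may differentiate under the expectation and the stochastic integral.

A superscript $(q)$ denotes the $q$-th derivative at $z=0$, viewed as a linear map on $(\mathbb R^m)^{\otimes q}$. At $z=0$ we have $\Delta=\theta=0$ and $Z=1$. Let $\Lambda_s=\nabla^2\Phi(F_s)$, a diagonal matrix with entries in $[0,L]$.

*Step 2: a linear estimate.* Suppose that $w_s\in H$ satisfies
$$\dot w=-\Big(1+\frac1{\lambda-s}\Big)w-K\Lambda(w+r).\tag{8}$$
Assume that $\|w_0\|_H^2\le\beta\lambda$, and that $R(s):=\int_s^Tr^\top\Lambda r\le\beta(\lambda-s)$ for all $s$. We claim that
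$$\|w_s\|_H^2\le2\beta(\lambda-s),\qquad \int_s^Tw^\top\Lambda w\le3\beta(\lambda-s).\tag{9}$$
Taking the $H$ inner product of (8) with $w$ gives
$$\frac d{ds}\|w\|_H^2\le-\frac2{\lambda-s}\|w\|_H^2-w^\top\Lambda w+r^\top\Lambda r.\tag{10}$$
Multiply by $(\lambda-s)^{-2}$, integrate, and use integration by parts on the last term:
$$\frac{\|w_s\|_H^2}{(\lambda-s)^2}\le\frac\beta\lambda+\frac{R(0)}{\lambda^2}+\int_0^s\frac{2R(s')}{(\lambda-s')^3}\,ds'\le\frac{2\beta}{\lambda-s}.$$
This is the first claim. Integrating (10) over $[s,T]$ then gives the second.

*Step 3: products.* Call a family of linear maps $r_s:(\mathbb R^m)^{\otimes q}\to\mathbb R^m$ *tame* if, almost surely, for all unit tensors $S$ and all $s$,
$$\|r_s[S]\|_\infty\lesssim1,\qquad \int_s^Tr[S]^\top\Lambda\, r[S]\lesssim\lambda-s,$$
with deterministic constants. Tameness is preserved by sums, by permutations of tensor slots, and by multiplying coordinates by bounded scalars.

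It is also preserved by coordinatewise tensor products. To see this, write the $i$-th coordinates of two tame families as $\langle\rho_{s,i},\cdot\rangle$ and $\langle\rho'_{s,i},\cdot\rangle$, so that $\|\rho_{s,i}\|,\|\rho'_{s,i}\|\lesssim1$. View a unit tensor $S$ on the product space as a matrix with columns $S_a$. Then
$$(\rho_{s,i}^\top S\rho'_{s,i})^2\lesssim\|S^\top\rho_{s,i}\|^2=\sum_a\langle\rho_{s,i},S_a\rangle^2 .$$
The right side is $\lesssim1$. Weighting it by $(\Lambda_s)_{ii}$, summing over $i$ and integrating over $[s,T]$ gives $\lesssim(\lambda-s)\sum_a\|S_a\|^2=\lambda-s$.

*Step 4: derivatives of the coupling.* We show by induction on $q\le6$ that $\Delta^{(q)}$ is tame and that
$$\|u_s^{(q)}[S]\|_H^2\lesssim(\lambda-s)\|S\|^2.\tag{11}$$
Let $\|S\|=1$. Differentiating (6) shows that $w=u^{(q)}[S]$ solves (8), with the following data.

- For $q=1$, we have $r=e^{-s}A^{-1}S$, so $\|r\|\le1$. Also $\|w_0\|_H^2=\lambda^2S^\top A^{-1}KA^{-1}S\le\lambda$.
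- For $q\ge2$, we have $w_0=0$ and $\Delta^{(q)}=u^{(q)}$. By Faà di Bruno's formula, the $i$-th coordinate of $r$ is
$$\sum_{\mathcal P}\frac{l^{(1+|\mathcal P|)}}{l''}\big(F_s(x_i),y_i\big)\,\Big(\bigotimes_{B\in\mathcal P}\Delta_{s,i}^{(|B|)}\Big)[S].$$
The sum is over partitions of $\{1,\dots,q\}$ into at least two blocks, and the ratio is set to zero when $(\Lambda_s)_{ii}=0$. The ratios are bounded by B, so this family is tame by Step 3.

In both cases (9) applies with $\beta\lesssim1$. This proves (11). It also proves tameness, since $\|w\|_\infty\le\|w\|_H$ and $\lambda\lesssim1$.

Now $\lambda-T=1/m$, and $\|u\|\le\sqrt m\,\|u\|_H$ on $H$. Therefore (11) yields
$$\|\Delta_T^{(q)}\|_{\rm op}\lesssim1,\qquad \|\theta_s^{(q)}\|_{\rm op}^2\lesssim\frac1{\lambda-s}.\tag{12}$$
Operator norms multiply under tensor products. By the chain rule, Lemma 6 and (12), every derivative of order at most six of $z\mapsto g(F_T+\Delta_T)$ at $0$ has Hilbert–Schmidt norm $\lesssim1$ almost surely.

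*Step 5: derivatives of the density.* We claim that, for deterministic $S$,
$$\mathbb E\,Z_s^{(q)}[S]^2\lesssim\|S\|^2.\tag{13}$$
Applied slice by slice, (13) also shows that contracting a larger deterministic tensor $S$ with $Z_s^{(q)}$ leaves a random tensor $S'$ with $\mathbb E\|S'\|^2\lesssim\|S\|^2$.

The case $q=0$ is trivial. For $q\ge1$, the Leibniz rule writes $Z^{(q)}[S]$ as a sum of $2^q-1$ integrals $\int\theta_s^{(a)}[S'_s]\cdot dW_s$. Here $a\ge1$, and $S'_s$ is a contraction of $S$ with $Z_s^{(q-a)}$. By the Itô isometry, (12) and induction, each integral has second moment
$$\lesssim\|S\|^2\int_0^T\frac{ds}{\lambda-s}=\|S\|^2\log(m\lambda)\lesssim\|S\|^2.$$

Finally, differentiate (7) by the Leibniz rule and pair the result with a unit tensor $S$. In each term, first contract $S$ with the derivative of $Z_T$, and then use the almost sure bound from Step 4. Each term has expectation $\lesssim1$ in absolute value. ∎

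### A.3 Moment bounds for the iterates

Define $D(e)=\Phi(f_*+e)-\Phi(f_*)-\nabla\Phi(f_*)\cdot e$. This function is convex, nonnegative and $L$-smooth, so $\|\nabla D\|^2\le2LD$. For the plain rule and $e=f-f_*$, the triangle inequality gives $|\sqrt\vartheta-1|\le\|\nabla D(e)\|/(M\sqrt n)$. Hence
$$\vartheta\le2+4L^3D/n,\qquad |\vartheta-1|\le C\big(\sqrt{D/n}+D/n\big).\tag{14}$$

**Lemma 8.** *For $0\le j\le t_0$:*

*(i) under the plain rule, $\mathbb E\,D(f_{\tau-j}-f_*)\lesssim d_{\rm eff}$;*

*(ii) under either rule, $\mathbb E\,N(f_{\tau-j})^2\le Cm$.*

*Proof of (i).* Let $\Gamma=\log\det(I+LK)$. Since $\log(1+x)\le\frac{x}{1+x}(1+\log(1+x))$, we have $\Gamma\lesssim d_{\rm eff}$. We may therefore assume $32L^3\Gamma\le n$. For $a\in(0,1]$ define
$$\Psi_a(e)=\min_{u\in H}\Big\{D(e-u)+\frac{\|u\|_H^2}{2a}\Big\},\qquad \Psi=\int_0^1\Psi_a\,da .$$
Each $\Psi_a$ is convex, with $0\le\Psi_a\le D$ and $\Psi_a(0)=0$. The minimizer satisfies $u_a=aKw_a$, where $w_a=\nabla D(e-u_a)$. By convexity of $D$,
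$$w_a\cdot K\nabla D(e)=\frac{u_a\cdot\nabla D(e)}a\ge\frac{D(e)-D(e-u_a)}a\ge D(e)-\Psi_a(e).\tag{15}$$

For $\xi=\xi_1+\xi_2$ with $\xi_2\in H$, use $u_a+\xi_2$ as a candidate in $\Psi_a(e+\xi)$. This gives the upper bound $\Psi_a(e)+w_a\cdot\xi+\frac L2\|\xi_1\|^2+\frac1{2a}\|\xi_2\|_H^2$. Optimizing the split,
$$\Psi_a(e+\xi)\le\Psi_a(e)+w_a\cdot\xi+\tfrac12\xi^\top(L^{-1}I+aK)^{-1}\xi.\tag{16}$$

One step maps $e=f-f_*$ to $e^+=(1-h)e+\xi$, with $\xi=\alpha\phi-hf_*$. By (5) and $h\|f_*\|_H^2\le1$,
$$\mathbb E\xi=-hK\nabla D(e),\qquad \mathbb E\xi\xi^\top\preceq(4\vartheta+2)hK.$$
Convexity gives $\Psi_a(e^+)\le(1-h)\Psi_a(e+\xi/(1-h))$. Apply (16) and (15), and integrate over $a$ using $\int_0^1\operatorname{tr}K(L^{-1}I+aK)^{-1}da=\Gamma$. With (14), we obtain
$$\mathbb E\Psi(e^+)\le\Psi(e)-hD(e)+(4\vartheta+2)h\Gamma\le\Psi(e)-\tfrac h2D(e)+10h\Gamma.\tag{17}$$

On $H$ we have $D(e)=V(f_*+e)-V(f_*)-\frac12\|e\|_H^2$, so the initial value of $\Psi$ is at most $V(0)\le Ln$. Since $D\ge\Psi$, (17) shows that at every step from $t_0$ onward,
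$$\mathbb E\Psi\le(1-h/2)^{t_0}Ln+20\Gamma\le L+20\Gamma.$$
The index $\tau-j$ is uniform on $t$ consecutive steps, all at least $t_0$. Summing (17) over them and using $ht\ge1$ gives $\mathbb ED\le C(1+\Gamma)$.

*Proof of (ii).* First, $\sum_{a<2t}\mathbb E\vartheta(f_a)\le Ct$. This is trivial for the one-bit rule. For the plain rule it follows by summing (17) from step $0$ and using (14).

The increment $\delta=f^+-f$ has mean $hb$. By (5),
$$\mathbb E\|\delta\|_H^2\le h^2\|b\|_H^2+2h\vartheta m,\qquad \mathbb E\,\delta(x_i)^2\le h^2\|b\|_H^2+2h\vartheta .$$
Using $l''\le L$ and $h(1+Ln)\le\frac12$, we get
$$\mathbb EV(f^+)\le V(f)-\tfrac h2\|b\|_H^2+2Lhm\,\vartheta .$$
Summing gives $\sum_{a<2t}\mathbb E\|b(f_a)\|_H^2\le Ctm$, which implies (ii). ∎

### A.4 Error of one step

Let $U=P_Tg$. Diagonalizing $K$ gives, for $u\in H$,
$$|u|_T^2\le\frac{\|u\|_H^2}\lambda,\qquad |\phi|_T^2\le m,\qquad \mathbb E|\phi|_T^2\lesssim\frac{d_{\rm eff}}\lambda,\qquad |K|_T^2\le\frac{\mathbb E|\phi|_T^2}\lambda .\tag{18}$$
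Below we also use $N\ge\sqrt m$ and $1\lesssim\lambda^{-1/2}\lesssim\lambda^{-1}$.

**Lemma 9 (Error due to discretization).** *For $f\in H$,*
$$|P_hU(f)-U(f)-h\mathcal LU(f)|\lesssim h^2\sqrt m\,N(f)^2/\lambda .$$

*Proof.* The expression inside the absolute value equals $\int_0^h(h-s)P_s\mathcal L^2U(f)\,ds$. With $\Lambda=\nabla^2\Phi$,
$$\mathcal L^2U=\langle\nabla U,\mathcal Lb\rangle+\langle\nabla^2U,\ b\otimes b-2K-2K\Lambda K\rangle+2\langle\nabla^3U,b\otimes K\rangle+\langle\nabla^4U,K\otimes K\rangle .$$
Here $\mathcal Lb=-b-K\Lambda b-Kv$, where $v_i=l_i'''K_{ii}$ for $i\le n$ and $v_i=0$ otherwise. Hence $\|\mathcal Lb\|_H\le CnN$ on $H$. Also $|K\Lambda K|_T\le\operatorname{tr}(\Lambda K)/\lambda\le Ln/\lambda$. Lemma 7 and (18) now give $|\mathcal L^2U|\lesssim\sqrt m\,N^2/\lambda$ on $H$.

It remains to check that $P_sN^2\le CN^2$ for $s\le h$. Let $\delta=\sup_{s\le h}(\mathbb E\|F_s-f\|_H^2)^{1/2}$. From (1),
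$$\delta\le hN+h(1+Ln)\delta+\sqrt{2hm},$$
so $\delta\le CN/n$. Since $b$ is $(1+Ln)$-Lipschitz on $H$, the claim follows. ∎

**Lemma 10 (Error due to random features).** *For $f\in H$,*
$$|QU(f)-U(f)-h\mathcal LU(f)|\lesssim\frac h\lambda\Big(h\sqrt m\,N(f)^2+\mathcal E(f)\Big).$$
*Here $\mathcal E=0$ for the one-bit rule. For the plain rule, with $D=D(f-f_*)$,*
$$\mathcal E=\frac{d_{\rm eff}\sqrt m}n+\sqrt{\frac{d_{\rm eff}D}n}+\frac{d_{\rm eff}D}n .$$

*Proof.* Put $\bar f=(1-h)f$ and $\mu=K\nabla\Phi(f)$. Expand $U(\bar f+\alpha\phi)$ to second order and use (5):
$$QU(f)=U(\bar f)-h\langle\nabla U(\bar f),\mu\rangle+h\vartheta\langle\nabla^2U(\bar f),K\rangle+\mathcal R .$$
By Lemma 7, the first three terms differ from $U(f)+h\mathcal LU(f)$ by
$$\lesssim h^2|f|_T\big(|f|_T+|\mu|_T+|K|_T\big)+h|\vartheta-1|\,|K|_T .$$
By (4), (14) and (18), this is $\lesssim(h^2N^2+h\mathcal E)/\lambda$. It remains to bound $\mathcal R$.

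*One-bit rule.* For any square-integrable scalar $c(\omega)$ and $q\ge1$,
$$\big|\mathbb E[c\,\phi^{\otimes q}]\big|_T\le\|c\|_{L_2}\,m^{(q-1)/2}\lambda^{-1/2}.\tag{19}$$
Indeed, $\psi=A^{-1}\phi$ satisfies $\|\psi\|^2\le m$ and $\mathbb E\psi\psi^\top\preceq I/\lambda$. View a unit tensor $S$ as an $m^{q-1}\times m$ matrix. Then
$$\mathbb E\langle S,\psi^{\otimes q}\rangle^2\le m^{q-1}\,\mathbb E\|S\psi\|^2\le m^{q-1}/\lambda,$$
and Cauchy–Schwarz gives (19).

Continue the expansion at $\bar f$ to order five, and apply Lemma 7 and (19) with $c=\mathbb E[\alpha^q\mid f,\omega]$. Recall that $\alpha=\pm\sqrt{2h}$.

- For $q=3,5$, (5) gives $\|c\|_{L_2}=(2h)^{(q-1)/2}h\|\mu\|_H$. Since $hm\le C$, these terms are $\lesssim h^2mN/\lambda$.
- For $q=4$, we have $c=4h^2$, and the term is $\lesssim h^2m^{3/2}/\lambda$.
- The sixth-order remainder is $\lesssim(hm)^3\lesssim h^2m^{3/2}$.

Each of these is $\lesssim h^2\sqrt m\,N^2/\lambda$.

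*Plain rule.* Lemma 7 gives $|\mathcal R|\lesssim\mathbb E\min(|\alpha\phi|_T^2,|\alpha\phi|_T^3)$. If $i$ is the sampled index, then $|\alpha\phi|_T\le a_1+a_2$, where
$$a_1=\gamma|\partial_i\Phi(f_*)|\,|\phi|_T,\qquad a_2=\gamma|\partial_iD(f-f_*)|\,|\phi|_T .$$
The minimum is at most $8a_1^3+4a_2^2$. Since $i$ and $\omega$ are independent, Assumption D and (18) give
$$\mathbb Ea_1^3\lesssim\frac{\gamma^3\sqrt m\,d_{\rm eff}}\lambda,\qquad \mathbb Ea_2^2\lesssim\frac{\gamma^2D\,d_{\rm eff}}{n\lambda}.$$
As $\gamma^2\le Ch$ and $\gamma\le C/n$, both are $\lesssim h\mathcal E/\lambda$. ∎

### A.5 Proof of Theorems 1 and 2

By the Markov property,
$$\mathbb Eg(f_\tau)-\mathbb EP_{ht_0}g(f_{\tau-t_0})=\sum_{j=0}^{t_0-1}\mathbb E\big[(Q-P_h)P_{jh}g\,(f_{\tau-j-1})\big].$$
By Lemmas 8–10, the $j$-th term is $\lesssim h\epsilon/(jh+1/m)$ in absolute value. For the one-bit rule, $\epsilon=hm^{3/2}$. For the plain rule, $\epsilon=hm^{3/2}+d_{\rm eff}\sqrt m/n$, because
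$$\frac{d_{\rm eff}^2}n\le\frac{d_{\rm eff}}{\sqrt n}\le\frac{d_{\rm eff}\sqrt m}n .$$
Moreover, $\sum_{j<t_0}h/(jh+1/m)\le hm+\log(1+mht_0)\lesssim1$. So the whole sum is $\lesssim\epsilon$.

In orthonormal coordinates of $H$, (1) is the standard Langevin diffusion for $\pi\propto e^{-V}$. By strong convexity, synchronous coupling contracts $H$-distances by $e^{-T}$. Integration by parts gives $\mathbb E_\pi\|F-f_*\|_H^2\le m$. By Lemma 6, $g$ is $C\sqrt m$-Lipschitz on $H$. Therefore
$$|P_{ht_0}g(f)-\pi(g)|\le C\sqrt m\,n^{-4}N(f).$$
By Lemma 8, its expectation at $f_{\tau-t_0}$ is at most $Cmn^{-4}\le C\epsilon$. Taking the supremum over $G$ proves both theorems. ∎

## B Sharpness and Credible Intervals

**Proof of Theorem 3.** We may assume $m'\ge100$, since otherwise the bound is trivial. Let the features vanish at the training inputs. At the test inputs, let $\phi$ be a uniformly random row of an $m'\times m'$ Hadamard matrix. The posterior on the test inputs is then the prior $\mathcal N(0,I)$, and the stored signs $\varepsilon_j$ are independent and fair.

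Condition on $\tau$, number the steps backwards from the last, and rotate the labels by the normalized Hadamard matrix. They become $X_a+\eta_a$ for $a\le m'$, where the $\eta_a$ are independent standard normals and
$$X_a=\sum_{j<\tau}\varepsilon_jc_j\mathbf 1\{\omega_j=a\},\qquad c_j=\sqrt{2hm'}\,(1-h)^j\le1 .$$
Summing geometric series gives $\sum_jc_j^2\le m'(1+h)$ and $\sum_jc_j^4\ge hm'^2/2$.

We have $1-\cos c\le c^2/2-c^4/25$ on $[0,1]$, and $\log(1-x)\ge-x-x^2$ on $[0,\frac12]$. Therefore
$$\log\mathbb E\cos X_a=\sum_j\log\Big(1-\frac{1-\cos c_j}{m'}\Big)\ge-\frac{\sum_jc_j^2}{2m'}+\frac{3\sum_jc_j^4}{100m'}\ge-\frac12+\frac{hm'}{100}.$$

Consider the statistic $Y=\sum_a\cos(X_a+\eta_a)$. Under $\mathbb P_{\rm Bayes}$ it has mean $m'/e$ and variance at most $m'$. Under the algorithm, its mean is larger by at least $hm'^2/(100e)$.

Resampling $(\varepsilon_j,\omega_j)$ changes $Y$ by at most $2c_j$, and resampling $\eta_a$ changes it by at most $2$. The Efron–Stein inequality thus bounds its variance under the algorithm by $6m'$. Threshold $Y$ at $m'/e+hm'^2/(200e)$. By Chebyshev's inequality, both error probabilities are at most $C/(h^2m'^3)\le Cn^4/m'^3$, for every value of $\tau$. ∎

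**Proof of Corollary 4.** Take $m'=\lceil n^{5/4}\rceil$ test inputs, all equal to $x$, with $p(\cdot\mid u)=\mathcal N(u,1)$. The mean label is $f(x)+\delta\eta$, where $\delta=m'^{-1/2}$ and $\eta$ is standard normal. By Theorem 1, its laws under the algorithm and under $\pi$ are within total variation $\epsilon\lesssim n^{-1/8}$. Hence
$$\Pr(f_\tau(x)\le a)\le\pi\big(f(x)\le a+2\delta\log n\big)+\epsilon+2\Pr(\eta>\log n),$$
and the matching lower bound holds in the same way.

It remains to bound the posterior density of $f(x)$. We have $f(x)=\sqrt{k(x,x)}\,\langle f,v\rangle_H$ for a unit vector $v\in H$. Given the orthogonal coordinates, $\langle f,v\rangle_H$ has density $e^{-\psi}$ with $\psi''\le1+Ln$. Comparison with a Gaussian at the mode bounds this density by $\sqrt{(1+Ln)/(2\pi)}$.

So $f(x)$ has density at most $C\sqrt n$. The shift by $2\delta\log n$ therefore costs $\lesssim\sqrt n\,\delta\le n^{-1/8}$. ∎

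## C Limiting Covariance for Least Squares

**Proof of Theorem 5.** Let $J$ project onto the training coordinates, let $\mathbf 1_i$ be the $i$-th basis vector, and put $\chi=[\phi_\omega(x_i)]$. The error $e_j=f_j-f_*$ satisfies $e_{j+1}=Be_j+\eta$, where the pair
$$B=(1-\gamma\nu)I-\gamma\chi\,\phi\,\mathbf 1_i^\top,\qquad \eta=-\gamma\nu f_*-\gamma\big(f_*(x_i)-y_i\big)\chi\phi$$
is drawn independently at each step. Optimality of $f_*$ gives $\mathbb E\eta=0$. Since $\chi^2=1$,
$$\mathbb E\eta\eta^\top=\gamma^2\Big(\frac{\mathrm{RSS}}nK-\nu^2f_*f_*^\top\Big).\tag{20}$$

Our step size satisfies $1-\gamma\nu=n\gamma/2$ and $(1-\gamma\nu)^2=1-\gamma^2\varrho$. The order-preserving map $\mathcal M(S)=\mathbb E\,BSB^\top$ is therefore
$$\mathcal M(S)=(1-\gamma^2\varrho)S-\frac{\gamma^2}2(KJS+SJK)+\frac{\gamma^2}n\operatorname{tr}(JS)\,K .$$
The definition of $\Sigma_\varrho$ gives $KJ\Sigma_\varrho=\varrho(K-\Sigma_\varrho)$ and $\operatorname{tr}(J\Sigma_\varrho)=\varrho\,\mathrm{df}$. Substituting,
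$$\Sigma_\varrho-\mathcal M(\Sigma_\varrho)=\kappa K,\qquad \kappa=\gamma^2\varrho\,(1-\mathrm{df}/n)>0.\tag{21}$$

Thus $\kappa K\preceq\Sigma_\varrho\preceq K$ and $\mathcal M(\Sigma_\varrho)\preceq(1-\kappa)\Sigma_\varrho$. It follows that $\mathcal M^j\to0$ geometrically on symmetric matrices with range in $H$. Telescoping (21) then gives $\sum_{j\ge0}\mathcal M^j(K)=\Sigma_\varrho/\kappa$.

By Jensen's inequality, $(\mathbb Ee_j)(\mathbb Ee_j)^\top\preceq\mathcal M^j(e_0e_0^\top)$, so $\mathbb Ee_j\to0$ geometrically. The second moment of $e_{j+1}$ is $\mathcal M(\mathbb Ee_je_j^\top)+\mathbb E\eta\eta^\top$ plus terms linear in $\mathbb Ee_j$. It therefore converges to
$$\Sigma=\sum_{j\ge0}\mathcal M^j(\mathbb E\eta\eta^\top).$$

Finally, $0\preceq f_*f_*^\top\preceq\|f_*\|_H^2K$, and optimality gives
$$n\nu\|f_*\|_H^2=\sum_{i\le n}f_*(x_i)\big(y_i-f_*(x_i)\big)\le\|y\|^2/4 .$$
By (20), $\mathbb E\eta\eta^\top$ lies between $\frac{\gamma^2}n(\mathrm{RSS}-\nu\|y\|^2/4)K$ and $\frac{\gamma^2}n\mathrm{RSS}\cdot K$. Applying $\sum_j\mathcal M^j$ to these bounds proves the theorem. ∎
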